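# Convergence of the flatness series for coupled diffusion–reaction equations: a short proof for Gevrey orders in [1, 2)

Claude

*Autonomous unpublished manuscript*

**Abstract.** The flatness-based formation control of Freudenthaler and Meurer (2019) rests on a convergence theorem for a series solution of two coupled diffusion–reaction equations. The theorem assumes that the flat outputs and the reaction coefficient are of Gevrey order $\alpha\in[1,2)$ in time, the coefficient being continuous in space with a uniform Gevrey constant. A short, self-contained proof is given. In one explicit weighted supremum norm, each step of the recursion at least halves the preceding term. Uniform convergence and Gevrey regularity of the sum then both follow from a geometric series. For $\alpha=2$ the same estimate gives convergence near the location of the flat output. Examples show that the full conclusion can fail for $\alpha=2$ and for $0\le\alpha<1$.

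*Key words:* flatness, motion planning, diffusion–reaction equation, Gevrey class, weighted norm.

## 1 Introduction

Flatness-based motion planning expresses the state and the inputs of a parabolic partial differential equation (PDE) through its Cauchy data at one spatial point. The resulting series involve time derivatives of all orders, so their convergence requires Gevrey bounds on the data (Gevrey, 1918; Laroche et al., 2000). For coefficients depending on space and time, Meurer and Kugi (2009) construct the series by formal integration. Freudenthaler and Meurer (2019) apply this construction to a continuum of agents governed by two coupled PDEs. Their Theorem 9, which establishes convergence and regularity, is the subject of this note.

Several techniques are available for such results. The proof in Freudenthaler and Meurer (2019) follows Meurer and Kugi (2009). It bounds the $k$-th time derivative of the $n$-th term by a closed expression containing $(n+k)!^\alpha/(2n)!$, to be verified by induction. The Cauchy–Hadamard theorem then gives convergence, and a second summation, over the differentiated terms, gives regularity. Semilinear equations are treated by generalised Cauchy–Kowalevski arguments in Schörkhuber et al. (2013) and in Laurent and Rosier (2020). The latter work uses a scale of Gevrey algebras and an abstract existence theorem.

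The present proof replaces the estimate in $(n,k)$ by a single operator bound. The $k$-th time derivative is measured against the usual Gevrey bound times an exponential in space whose rate grows linearly with $k$. Differentiation in time then costs a factor of order $k^\alpha$, while double integration in space gains a factor of order $k^{-2}$. As a consequence, (i) no closed expression for the size of the terms has to be found and propagated; (ii) no factorial in $n$ and no root test appear; (iii) regularity needs no second summation, because the norm already controls all time derivatives; (iv) no scale of spaces or algebra of majorants is needed.

The general ideas behind this are classical. Exponential weights that turn a Volterra operator into a contraction are due to Bielecki (1956). Walter (1985) proves the Cauchy–Kowalevski theorem by contraction in one weighted space, and Wagschal (1979) obtains Gevrey solutions as fixed points in algebras defined by majorant series. Closest in spirit are the global solvability results for linear Cauchy problems in Gevrey spaces of Gourdin and Mechab (2002) and Gourdin and Gramchev (2004), the latter combining the contraction principle with Picard iteration. What is contributed here is the explicit weight (7) and the direct proof it permits. No result of the cited works is used in the proofs.

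Section 2 recalls the model. Section 3 defines the series, proves the theorem and examines the remaining Gevrey orders. Section 4 concludes.

## 2 Problem formulation

Let $a,b,\ell>0$ and $\Omega=[0,\ell]\times\mathbb R$. The agent position $x(z,t)$ and the distributed parameter $c(z,t)$ obey

$$
\partial_t x=a\,\partial_z^2x+c\,x,\qquad \partial_t c=b\,\partial_z^2c+d\,c, \tag{1}
$$

where $d(z,t)$ is given. With $\boldsymbol\eta=[x,c]^T$, the boundary inputs are $\partial_t\boldsymbol\eta(0,t)$ and $\partial_t\boldsymbol\eta(\ell,t)$. For a fixed $\xi\in[0,\ell]$, the task is to recover $\boldsymbol\eta$ from the flat outputs

$$
\boldsymbol y_1(t)=\boldsymbol\eta(\xi,t),\qquad \boldsymbol y_2(t)=\partial_z\boldsymbol\eta(\xi,t). \tag{2}
$$

## 3 Trajectory planning for the continuum model

### 3.1 Series parametrisation of the state

For a constant $\gamma>0$ and a coefficient $q(z,t)$, set

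$$
Vg(z,t)=\int_\xi^z\!\!\int_\xi^\chi g(\sigma,t)\,\mathrm d\sigma\,\mathrm d\chi,\qquad
T_{\gamma,q}\,u=\frac1\gamma\,V(\partial_tu-qu). \tag{3}
$$

Integrating (1) twice in $z$ leads to the series

$$
\boldsymbol\eta=\sum_{n=0}^\infty\boldsymbol\eta_n,\qquad \boldsymbol\eta_n=[x_n,c_n]^T, \tag{4}
$$

whose terms are defined by

$$
\boldsymbol\eta_0=\boldsymbol y_1+(z-\xi)\boldsymbol y_2,\qquad
c_{n+1}=T_{b,d}\,c_n,\qquad x_{n+1}=T_{a,q_n}x_n. \tag{5}
$$

**Remark 1.** Two choices of $q_n$ occur in Freudenthaler and Meurer (2019). Their proof first sums the series for $c$ and then uses it as a coefficient, so that $q_n=c$. Their recursion (15), read literally, has $q_n=c_n$. In general only the first choice solves (1). For example, with $d=0$ and $x_0=c_0=1$ the first gives $x=\cos((z-\xi)/\sqrt a)$ and the second gives $x=1-(z-\xi)^2/(2a)$. Both choices are covered below.

### 3.2 Convergence analysis

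**Definition 2 (Gevrey classes).** A function $y\in C^\infty(\mathbb R)$ belongs to $G_\alpha^D$ if $|y^{(k)}(t)|\le D^{k+1}k!^\alpha$ for all $t\in\mathbb R$ and $k\ge0$. A function $g:\Omega\to\mathbb R$ belongs to $CG^{m,\alpha}$ if $g(\cdot,t)\in C^m([0,\ell])$ for every $t$ and there is a $D>0$ with $g(z,\cdot)\in G_\alpha^D$ for every $z$. Such a $D$ is called a Gevrey constant of $g$.

As in Freudenthaler and Meurer (2019), one constant serves for all $z$, and it may differ between the data and the solution.

All time derivatives of a function $g\in CG^{0,\alpha}$ are continuous on $\Omega$. Indeed, $g$ is continuous in $z$ and uniformly Lipschitz in $t$. If $\partial_t^kg$ is continuous, so are its difference quotients in $t$. These converge uniformly to $\partial_t^{k+1}g$, because $\partial_t^{k+2}g$ is bounded.

The result to be proved is Theorem 9 of Freudenthaler and Meurer (2019), with the differentiated series and the solution property made explicit.

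**Theorem 3.** *Let $\alpha\in[1,2)$, $d\in CG^{0,\alpha}$ and $\boldsymbol y_1,\boldsymbol y_2\in(G_\alpha^D)^2$. For either choice of $q_n$, the series (4) and all its termwise time derivatives converge absolutely and uniformly on $\Omega$, and*

$$
\boldsymbol\eta\in(CG^{2,\alpha})^2. \tag{6}
$$

*For $q_n=c$ the sum satisfies (1) and (2).*

The proof uses Bielecki's weight with a rate that depends on the order of the derivative. For $D,\lambda>0$, and for functions $u$ whose time derivatives of all orders $k\ge0$ are continuous on $\Omega$, define

$$
w_k(z)=D^{k+1}k!^\alpha\,e^{(k+\lambda)|z-\xi|/\ell},\qquad
\|u\|=\sup_{k\ge0}\ \sup_{(z,t)\in\Omega}\frac{|\partial_t^ku(z,t)|}{w_k(z)}. \tag{7}
$$

Since $|z-\xi|\le\ell$, this norm controls the Gevrey constant:

$$
\|u\|\le M\quad\Longrightarrow\quad u\in CG^{0,\alpha}\ \text{ with constant }\ \max\{eD,\ e^\lambda DM\}. \tag{8}
$$

**Lemma 4.** *Let $\alpha\in[1,2]$, and let $q\in CG^{0,\alpha}$ have Gevrey constant $D$. If $\|u\|<\infty$, then*

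$$
\|T_{\gamma,q}\,u\|\le\frac{2eD\ell^2}{\gamma\,\lambda^{2-\alpha}}\,\|u\|. \tag{9}
$$

**PROOF.** Assume $\|u\|\le1$. The quotient $w_{k+1}/w_k$ equals $D(k+1)^\alpha e^{|z-\xi|/\ell}$, so

$$
D(k+1)\,w_k\le w_{k+1}\le eD(k+1)^\alpha w_k. \tag{10}
$$

Each of the $k+1$ terms in the Leibniz formula for $\partial_t^k(qu)$ is bounded by

$$
\binom kj D^{j+1}j!^\alpha\,w_{k-j}\le D\binom kj^{1-\alpha}w_k\le Dw_k .
$$

With the first inequality in (10), this gives $|\partial_t^k(\partial_tu-qu)|\le2w_{k+1}$.

The operator $V$ commutes with $\partial_t$ and preserves inequalities, since it integrates against the kernel $|z-\sigma|\ge0$ over the segment between $\xi$ and $z$. For $\mu>0$,

$$
Ve^{\mu|z-\xi|}=\mu^{-2}\big(e^{\mu|z-\xi|}-1-\mu|z-\xi|\big)\le\mu^{-2}e^{\mu|z-\xi|}.
$$

Taking $\mu=(k+1+\lambda)/\ell$ and using the second inequality in (10) yields

$$
|\partial_t^kT_{\gamma,q}u|\le\frac2\gamma\,Vw_{k+1}
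\le\frac{2eD\ell^2}{\gamma}\,\frac{(k+1)^\alpha}{(k+1+\lambda)^2}\,w_k .
$$

The last fraction is at most $(k+1+\lambda)^{\alpha-2}\le\lambda^{\alpha-2}$. ∎

**PROOF of Theorem 3.** Enlarge $D$ so that it is also a Gevrey constant of $d$. Since $\alpha<2$, one can choose $\lambda$ so that the factor in (9) is at most $1/2$ for $\gamma=b$. From $\|c_0\|\le1+\ell$ it follows that

$$
\|c_n\|\le2^{-n}(1+\ell). \tag{11}
$$

Each $w_k$ is bounded. Hence $\sum_n\partial_t^kc_n$ converges absolutely and uniformly on $\Omega$ for every $k$, its sum is $\partial_t^kc$, and $\|c\|\le2(1+\ell)$.

By (8), $c$ and all $c_n$ lie in $CG^{0,\alpha}$ with a common constant $D'\ge D$. For either choice of $q_n$, the preceding paragraph therefore applies to $x_n$, with $D'$ in place of $D$, with $\gamma=a$ and with a new $\lambda$. This proves the convergence of the series for $x$ and, by (8), that $x\in CG^{0,\alpha}$.

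Finally, uniform convergence allows (5) to be summed:

$$
c=c_0+\frac1b\,V(\partial_tc-dc),\qquad
x=x_0+\frac1a\,V\Big(\partial_tx-\sum_{n}q_nx_n\Big).
$$

Both integrands are continuous and $\boldsymbol\eta_0$ is affine in $z$. Thus $\boldsymbol\eta$ is $C^2$ in $z$ and satisfies (2) and (6). For $q_n=c$, differentiating twice in $z$ gives (1). ∎

### 3.3 Gevrey orders outside [1, 2)

The original statement admits $\alpha\le2$ in its hypothesis and ends with the condition $\alpha\in[1,2)$. The following proposition shows what remains true for the other orders, and that this condition cannot be dropped. It is not needed for Theorem 3.

**Proposition 5.** *Let $\boldsymbol y_1,\boldsymbol y_2\in(G_\alpha^D)^2$, and let $d\in CG^{0,\alpha}$ have Gevrey constant $D$.*

*(i) If $\alpha=2$, the conclusions of Theorem 3 hold on the part of $\Omega$ where*

$$
|z-\xi|\le\delta:=\min\Big\{1,\ \sqrt{b/(4eD)},\ \sqrt{a/(16e^2D)}\Big\}.
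$$

*(ii) If $\alpha=2$, the series (4) can diverge at $t=0$ for every $z$ with $|z-\xi|\ge2\sqrt{b/D}$.*

*(iii) If $0\le\alpha<1$, the conclusions of Theorem 3 hold with order $1$ in place of $\alpha$. For some $D$ and some such data, (6) fails for the order $\alpha$ itself.*

**PROOF.** (i) In Section 3.2 the length $\ell$ serves only as a bound on $|z-\xi|$. Replace it by $\delta$ and take $\lambda=1$. For $\gamma=b$ the factor in (9) is at most $1/2$. Hence $c$ and all $c_n$ have norm at most $4$, and (8) allows $D'=4eD$. With this constant the factor for $\gamma=a$ is also at most $1/2$. The rest of the proof is unchanged.

(ii) Take $d=0$ and $c_0=y(t)$, where

$$
y(t)=D\int_0^\infty e^{-\omega}\cos(D\omega^2t/4)\,\mathrm d\omega .
$$

Then $|y^{(k)}|\le D(D/4)^k(2k)!\le D^{k+1}k!^2$, and the first inequality is an equality at $t=0$ for even $k$. The recursion gives $c_n=y^{(n)}(t)(z-\xi)^{2n}/(b^n(2n)!)$. For even $n$ it follows that $|c_n(z,0)|=D\big(D(z-\xi)^2/(4b)\big)^n$, which does not tend to zero if $|z-\xi|\ge2\sqrt{b/D}$.

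(iii) The first claim follows from $G_\alpha^D\subset G_1^D$. For the second, put

$$
\phi=(z-\xi)^2\sin t,\qquad d=\partial_t\phi-b\,\partial_z^2\phi-b(\partial_z\phi)^2,\qquad c_0=1 .
$$

As a trigonometric polynomial in $t$, $d$ lies in $CG^{0,\alpha}$ for all $\alpha\ge0$. The function $e^\phi$ lies in $CG^{0,1}$ by Cauchy's estimates and satisfies $e^\phi=c_0+T_{b,d}\,e^\phi$. Lemma 4, with order $1$ and with $D$ and then $\lambda$ chosen large, gives

$$
e^\phi-\sum_{n<N}c_n=T_{b,d}^N\,e^\phi\to0 ,
$$

so $c=e^\phi$. A function in $G_\alpha^D$ with $\alpha<1$ extends by its Taylor series to an entire function of finite order. However, $c(z,\pi/2+\mathrm i\tau)=\exp((z-\xi)^2\cosh\tau)$, so $c(z,\cdot)$ has infinite order for $z\ne\xi$. ∎

### 3.4 Feedforward inputs

Under the assumptions of Theorem 3 and with $q_n=c$, the inputs are the uniformly convergent series $\sum_n\partial_t\boldsymbol\eta_n(z,t)$ at $z=0$ and $z=\ell$. By (11), keeping the first $N$ terms changes each input of the $c$-equation by at most $2^{1-N}(1+\ell)D^2e^{1+\lambda}$, uniformly in time. The same bound holds for the $x$-equation, with its own values of $D$ and $\lambda$. These constants are not optimised, and neither is $\delta$ in Proposition 5.

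## 4 Conclusion

For data of Gevrey order $\alpha\in[1,2)$, the convergence theorem of Freudenthaler and Meurer (2019) follows from the operator bound (9), applied once to each equation of the cascade. Its proof uses only the Leibniz formula and the integral of an exponential. The two limits on the order each enter at one point: $\alpha\ge1$ controls multiplication by the reaction coefficient, and $\alpha<2$ makes the factor in (9) small on an interval of any length.
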